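\documentclass[12pt,oneside]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathbb{D}}
\newcommand{\V}{\mathbb{V}}
\title{The fastest rate for locating a positive H\"older drift under small fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider estimation of $\theta$ from a continuous record of $dX_t=b(X_t-\theta)dt+\eps dB^H_t$ as $\eps\to0$, with $H\neq\frac12$. The known function $b$ is bounded, bounded away from zero, and H\"older of order $\gamma$, where $\max\{0,1-\frac1{2H}\}<\gamma\le H+\frac12$. We find an explicit exponent $\kappa(H,\gamma)$, with four regimes, such that for no such drift can the rate $\eps^{\kappa}$ be improved by a power of $\eps$. For a Weierstrass drift, the maximum likelihood estimator attains the rate $\eps^{\kappa-o(1)}$. In one of the regimes we also prove its asymptotic normality and moment convergence at the exact rate $\eps^\kappa$, although the drift is nowhere differentiable.
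\end{abstract}

\section{Introduction}
Suppose that we observe the whole path of the solution to
\begin{equation}\label{SDE}
X^\eps_t=x+\int_0^tb(X^\eps_s-\theta_0)ds+\eps B^H_t,\qquad t\in[0,T].
\end{equation}
Here $B^H$ is a fractional Brownian motion with $H\in(0,1)\setminus\{\frac12\}$, the function $b$ is known and positive, and $\theta_0\in\Theta:=(0,1)$ is unknown. We ask how fast $\theta_0$ can be estimated as $\eps\to0$ when $b$ is only H\"older continuous.

For Brownian noise it is classical that smooth models have the rate $\eps$ and that a singularity makes estimation faster (see Ibragimov and Has'minskii \cite{IH}). Kutoyants \cite{Kut} obtained the rate $\eps^{1/(a+1/2)}$ for a positive drift with a cusp $|x-\theta|^a$, $0<a<\frac12$. Related models are surveyed by Dachian et al.\ \cite{DKKN}.

For fractional noise, Nakajima and Shimizu \cite{NS} proved that the maximum likelihood estimator (MLE) is asymptotically normal at the rate $\eps$, with convergence of moments. Their drift is $C^1$ in space and $C^4$ in the parameter. Nakajima \cite{Nak} extended this to multiplicative rough noise under the same smoothness. A cusp in a deterministic signal observed in fractional noise was considered by Mishra and Prakasa Rao \cite{MP}. To our knowledge, the best rate possible over a H\"older class of drifts in \eqref{SDE} has not been found before.

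We determine the exponent of this rate for bounded drifts that are bounded away from zero, with H\"older exponent $\gamma$ in the well--posedness range of Nualart and Ouknine \cite{NO}. The lower bound holds for every drift in the class, and a Weierstrass function shows that it is sharp. In particular, some drift of the class allows a polynomial improvement on the rate $\eps$ of \cite{NS} if and only if $\gamma<H+\frac12$. For $\gamma<\frac12$ the noise affects the rate through the argument of $b$, and the exponent is the largest of three expressions. In one of these regimes, the formal derivative $b'(X^\eps_t-\theta_0)$ acquires a large negative local mean, which carries asymptotically all the information. The conclusion of \cite{NS} then holds for the Weierstrass drift with a faster rate and a new Fisher information, built from the symmetric $2H$--stable density.

The negative mean is the effect known as noise--induced synchronization; see Teramae and Tanaka \cite{TT} for smooth oscillators in white noise and Blessing and Ghani Varzaneh \cite{BG} for fractional noise. We analyze the MLE through the likelihood ratio field, as in \cite{IH} and \cite{NS}. Freezing the drift and combining Gaussian smoothing with martingale inequalities is a technique from regularization by noise (see Catellier and Gubinelli \cite{CG} and L\^e \cite{Le}). We add to it a non--stationary phase argument that uses the positivity of $b$, and an expansion at the scale where drift and noise balance.

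Section 2 contains the assumptions and three theorems, and Section 3 their proofs.

\section{Main results}
Put $\alpha:=\max\{0,1-\frac1{2H}\}$. We write $\mathcal C^\gamma$ for the H\"older--Zygmund space $B^\gamma_{\infty,\infty}(\mathbb R)$. For non--integer $\gamma$ this is the usual space of bounded H\"older functions.

\begin{assumption}\label{A1}
$b\in\mathcal C^\gamma$ with $\alpha<\gamma\le H+\frac12$.
\end{assumption}
\begin{assumption}\label{A2}
$\inf_{\mathbb R}b>0$.
\end{assumption}

We recall the likelihood. For a function $f$ on $[0,T]$ let
\[
Qf(t):=\begin{cases}
d_H^{-1}t^{H-1/2}I_{0+}^{1/2-H}\big[(\cdot)^{1/2-H}f\big](t)&\text{if }H<1/2,\\
d_H^{-1}t^{H-1/2}D_{0+}^{H-1/2}\big[(\cdot)^{1/2-H}f\big](t)&\text{if }H>1/2,
\end{cases}
\]
where $I_{0+}$ and $D_{0+}$ are the Riemann--Liouville operators and $d_H^2=2H\Gamma(\frac32-H)\Gamma(H+\frac12)/\Gamma(2-2H)$. Then $\|f\|_H:=\|Qf\|_{L^2[0,T]}$ is the Cameron--Martin norm of $\int_0^\cdot f$.

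By \cite{NO}, if the drift is bounded and H\"older of some order larger than $\alpha$, then \eqref{SDE} has a unique strong solution and Girsanov's theorem applies. Thus the law $P^\eps_\theta$ of the observation under the parameter $\theta$ is equivalent to the law of $x+\eps B^H$. Its log--density $\mathbb L_\eps(\theta)$ satisfies, under $\theta_0$,
\begin{equation}\label{LR}
\V(h):=\mathbb L_\eps(\theta_0+h)-\mathbb L_\eps(\theta_0)=\frac1\eps\int_0^TQ[\Delta_h(X)]\,dW-\frac1{2\eps^2}\|\Delta_h(X)\|_H^2 .
\end{equation}
Here
\[
X:=X^\eps-\theta_0,\qquad \Delta_h:=b(\cdot-h)-b,
\]
and $W$ is the Wiener process in the Volterra representation of $B^H$. The field $\mathbb L_\eps$ has a continuous version (see \eqref{cont} below), and the MLE $\hat\theta_\eps$ is any measurable maximizer of it over $\bar\Theta$.

Define
\[
\kappa_1=\frac1{\gamma+\frac12-H},\quad \kappa_2=\frac1{1-2H(1-\gamma)},\quad \kappa_3=\frac{\frac32-\gamma}{1-H},\quad \kappa_4=\frac{2-H-2\gamma}{1-H},
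\]
and
\[
\kappa=\kappa(H,\gamma):=\begin{cases}\kappa_1&\text{if }\gamma\ge1/2,\\ \max\{\kappa_2,\kappa_3,\kappa_4\}&\text{if }\gamma<1/2.\end{cases}
\]
Our first result is the lower bound.

\begin{theo}\label{lower}
Under Assumptions \ref{A1} and \ref{A2}, for every $\eta>0$,
\[
\lim_{\eps\to0}\ \sup_{|\theta-\theta'|\le\eps^{\kappa+\eta}}\|P^\eps_\theta-P^\eps_{\theta'}\|_{TV}=0.
\]
Consequently, for every $\theta_0\in\Theta$ and all estimators $\tilde\theta_\eps$,
\[
\liminf_{\eps\to0}\ \max_{\theta\in\{\theta_0,\theta_0+\eps^{\kappa+\eta}\}}P^\eps_\theta\Big(|\tilde\theta_\eps-\theta|\ge\tfrac12\eps^{\kappa+\eta}\Big)\ge\frac12 .
\]
\end{theo}

Let $\D:=\{1,2,4,8,\dots\}$. The exponent $\kappa$ is attained by the Weierstrass drift
\begin{equation}\label{W}
b(y)=A+\sum_{k\in\D}k^{-\gamma}\cos ky .
\end{equation}

\begin{theo}\label{upper}
Let $\alpha<\gamma\le H+\frac12$. There is $A_0=A_0(\gamma,T)$ such that, for $A\ge A_0$, the drift \eqref{W} satisfies Assumptions \ref{A1} and \ref{A2}, and for all $p\ge1$ and $\eta>0$,
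\[
\sup_{\theta_0\in\Theta}\big(E|\hat\theta_\eps-\theta_0|^p\big)^{1/p}=O(\eps^{\kappa-\eta}).
\]
\end{theo}

These two theorems identify the exponent, but not factors of size $\eps^{o(1)}$. Where $\kappa_4$ dominates we obtain the exact asymptotics. Put
\[
\tau:=\eps^{1/(1-H)},
\]
so that $\eps\tau^H=\tau$: over a time $\tau$, drift and noise move the solution by comparable amounts. Let $x_t$ solve $\dot x_t=b(x_t-\theta_0)$, $x_0=x$. This solution is unique because $b$ is continuous and positive. Define
\begin{align*}
\Lambda_\eps(v)&:=\frac12\sum_{k\in\D}(k\tau)^{2-2\gamma}\int_0^\infty\cos(k\tau vy)\,e^{-(k\tau)^2y^{2H}/2}\,dy,\\
\Gamma_\eps(\theta_0)&:=\big\|\Lambda_\eps\big(b(x_\cdot-\theta_0)\big)\big\|_H^2 .
\end{align*}

\begin{theo}\label{normal}
In the setting of Theorem \ref{upper}, suppose that $\gamma<\frac12-H$ and $\kappa_4>\kappa_2$. (The second condition follows from the first if $H\le\frac14$.) Let $\theta_0\in\Theta$. Then $\Gamma_\eps(\theta_0)$ stays between two positive constants, and with $\varphi_\eps:=\eps^{\kappa_4}\Gamma_\eps(\theta_0)^{-1/2}$,
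\[
\varphi_\eps^{-1}(\hat\theta_\eps-\theta_0)\xrightarrow{d}Z\sim N(0,1),\qquad E\big[f\big(\varphi_\eps^{-1}(\hat\theta_\eps-\theta_0)\big)\big]\to E[f(Z)]
\]
for all continuous $f$ of polynomial growth. Moreover, the model is locally asymptotically normal at $\theta_0$ with normalization $\varphi_\eps$ and unit information.
\end{theo}

\begin{remark}\label{phases}
We have $\kappa_2^{-1}-\kappa_1^{-1}=(1-2H)(\frac12-\gamma)$. For $\gamma<\frac12$, each of $\kappa_2,\kappa_3,\kappa_4$ exceeds $1/(1-H)$, and
\[
\kappa_3>\kappa_2\iff\gamma>2-\tfrac1{2H},\qquad \kappa_4>\kappa_3\iff\gamma<\tfrac12-H .
\]
Hence $\kappa=\kappa_2$ if $H\ge\frac13$ and $\gamma<\frac12$, and $\kappa=\max\{\kappa_1,\kappa_2\}$ if $H>\frac12$. For $H\le\frac14$ the exponent is successively $\kappa_4,\kappa_3,\kappa_1$ as $\gamma$ increases. For example, $H=\frac14$ and $\gamma=\frac18$ give a normal limit at the rate $\eps^2$. At $\gamma=H+\frac12$ we have $\kappa=1$, and this lower bound applies to all smoother drifts by inclusion.
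\end{remark}

\begin{remark}
Assumption 4 of \cite{NS} asks that the limit contrast $\|\Delta_h(x_\cdot-\theta_0)\|_H^2$ be at least $c|h|^\rho$ for some $\rho\in(1,2]$. This suggests the rate $\eps^{2/\rho}$, but without smoothness that rate may be out of reach. For the drift \eqref{W}, the proof of Lemma \ref{sweep}, applied to the noiseless path with $t_*=|h|$ and $K$ a large constant, gives the inequality with $\rho=2/\kappa_1$. If $H=\frac14$ and $\gamma=\frac38$, then $\rho=\frac54$ and $2/\rho=\frac85$, whereas $\kappa=\frac32$.
\end{remark}

\section{Proofs}
We write $B=B^H$ and continue $X$, which solves $dX=b(X)dt+\eps dB$, beyond time $T$. Throughout, $\eps$ is small, $|h|\le1$ and $p\ge2$. The lemmas do not depend on $X_0$, so they are uniform in $\theta_0$.

\begin{notation}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\lesssim$ for an inequality up to a constant independent of $\eps$, $h$, times and frequencies. For deterministic $V$, the notation $U\prec V$ means that $\|U\|_p\lesssim\eps^{-\eta}V$ for every $p$ and every $\eta>0$. A family of events holds with overwhelming probability (w.o.p.) if, for every $M$, the complements have probability $O(\eps^M)$ uniformly. If $U\prec V$, then $|U|\le\eps^{-\eta}V$ w.o.p.\ for every $\eta>0$.
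\end{notation}

The Cameron--Martin norm has the dual description
\begin{equation}\label{dual}
\|f\|_H=\sup\Big\{\Big|\int_0^Tf\psi\,dt\Big|:\ \psi\text{ a step function},\ E\Big|\int_0^T\psi\,dB\Big|^2\le1\Big\}.
\end{equation}
Since $E|\int\psi dB|^2=c\int|\hat\psi(\omega)|^2|\omega|^{1-2H}d\omega$, the Cauchy--Schwarz inequality gives $\|f\|_H^2\lesssim\int|\hat f(\omega)|^2|\omega|^{2H-1}d\omega$, with $f$ extended by zero. By Plancherel's theorem,
\begin{align}
\|f\|_H^2&\lesssim\|f\|_\infty^2+\int_0^T\!\!\int_0^T\frac{|f_t-f_s|^2}{|t-s|^{2H}}\,ds\,dt&&\text{if }H>1/2,\label{big}\\
\|f\|_H^2&\lesssim\int_0^\infty y^{-2-2H}\int_{\mathbb R}\Big|\int_{[s,s+y]\cap[0,T]}f_t\,dt\Big|^2ds\,dy&&\text{if }H<1/2.\label{small}
\end{align}

To estimate functionals of $X$ we may realize $B$ by the Mandelbrot--van Ness formula. Let $(\mathcal F_t)$ be the filtration of the two--sided Wiener process in that formula, and let $E_u=E[\,\cdot\,|\mathcal F_u]$. (It\^o integrals with respect to $W$ always refer to the natural filtration of $B$.) For $u\ge0$ and $\ell>0$,
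\begin{equation}\label{MvN}
B_{u+\ell z}-B_u=\ell^H\big(\beta(z)+\zeta(z)\big),\qquad z>0 .
\end{equation}
Here $\beta$ and $\zeta$ are centered Gaussian processes whose laws do not depend on $(u,\ell)$. The process $\beta$ is $\mathcal F_u$--measurable and has smooth paths on $(0,\infty)$. The process $\zeta$ is independent of $\mathcal F_u$, and $E\zeta(z)^2=c_Hz^{2H}$ with $c_H>0$. When $H<\frac12$ we have $\gamma<1$, and freezing the drift gives
\begin{equation}\label{freeze}
\begin{gathered}
X_{u+y}=X_u+b(X_u)y+\eps(B_{u+y}-B_u)+R_{u,y},\\
R_{u,y}:=\int_0^y\big(b(X_{u+s})-b(X_u)\big)ds,\qquad\|R_{u,y}\|_p\lesssim y(y+\eps y^H)^\gamma .
\end{gathered}
\end{equation}

Fix a smooth $w\ge0$ supported in $(1,2)$ with integral one, and put $\Phi_{\ell,\mu}(y):=\min\{y,\sqrt{\ell y}\}+\mu y$.

\begin{lemm}\label{avg}
Let $H<\frac12$, $0\le\ell\le1$, and let $g$ be a measurable process.

(a) If $\|\int_Ig_tdt\|_p\lesssim\Phi_{\ell,\mu}(|I|)$ for all intervals $I\subset[0,T]$, then $\big\|\|g\|_H\big\|_p\lesssim\ell^{1/2-H}+\mu$. In particular, $\big\|\|g\|_H\big\|_p\lesssim\sup_t\|g_t\|_p$.

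(b) The hypothesis of (a) holds if $\ell>0$, $|g|\le2$, each $g_t$ is $\mathcal F_{t+\ell}$--measurable, and $\|E_u\int w(z)g_{u+\ell z}dz\|_p\lesssim\mu$ for all $u\ge0$.
\end{lemm}
\begin{proof}
(a) By \eqref{small} and Minkowski's inequality in $L^{p/2}$,
\[
\big\|\|g\|_H\big\|_p^2\lesssim\int_0^\infty y^{-2-2H}(T+y)\,\Phi_{\ell,\mu}(y\wedge T)^2dy\lesssim\ell^{1-2H}+\mu^2 .
\]
(b) We may assume $|I|>\ell$. Put $\bar g_u=\int w(z)g_{u+\ell z}dz$, so that $|\int_I(g-\bar g)|\lesssim\ell$ and $\|\int_IE_u\bar g_udu\|_p\lesssim\mu|I|$. With $D_u=(\bar g_u-E_u\bar g_u)1_I(u)$, the remaining term is $\int_0^{3\ell}\sum_{j\ge0}D_{u+3\ell j}\,du$. For each $u$ the sum consists of $O(|I|/\ell)$ bounded martingale differences. By Burkholder's inequality this term has $L^p$ norm $\lesssim\sqrt{\ell|I|}$.
\end{proof}

For $k\ge1$ let
\[
t_k:=\min\{k^{-1},(\eps k)^{-1/H}\}=\tau\min\{(k\tau)^{-1},(k\tau)^{-1/H}\}.
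\]
This is the time that $X$ needs to move a distance $1/k$. We say that $\phi$ is a \emph{block of frequency $k$} if $\|\phi\|_\infty\le1$ and its Fourier transform is supported in $\{k/2\le|\xi|\le2k\}$, or in $\{|\xi|\le2\}$ when $k=1$. We use the following standard facts (\cite[Lemmas 2.1, 2.2 and 2.4]{BCD}). A block satisfies $\|\phi'\|_\infty\lesssim k$. If $k>1$, it has successive primitives $\phi_j$ with $\|\phi_j\|_\infty\lesssim k^{-j}$, and $\|G_v\phi\|_\infty\lesssim e^{-cvk^2}$, where $G_v$ denotes convolution with $N(0,v)$.

\begin{lemm}\label{block}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\phi$ be a block of frequency $k$.

(a) If $H>\frac12$, then $\big\|\|\phi(X)\|_H\big\|_p\lesssim k^{H-1/2}+(\eps k)^\alpha$.

(b) If $H<\frac12$ and $M$ is fixed, then uniformly in $k\le\eps^{-M}$ and in intervals $I\subset[0,T]$,
\[
\int_I\phi(X_t)dt\prec\Phi_{t_k,\,k^{1-\gamma}t_k}(|I|),\qquad\|\phi(X)\|_H\prec t_k^{1/2-H}+k^{1-\gamma}t_k .
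\]
\end{lemm}
\begin{proof}
(a) Insert $\|\phi(X_{s+y})-\phi(X_s)\|_p\lesssim\min\{1,ky\}+\min\{1,k\eps y^H\}$ in \eqref{big} and integrate.

(b) By Lemma \ref{avg}(a), only the first bound needs proof. Let $K=\eps^{-\eta}$ and $\ell=Kt_k$. We prove the bound with an additional factor $K^2$. This is trivial if $\ell>1$, which covers $k=1$, so let $\ell\le1$.

Since $\ell+\eps\ell^H\le2K/k$, dropping $R_{u,\ell z}$ from \eqref{freeze} changes $\phi(X_{u+\ell z})$ by $O(K^2k^{1-\gamma}t_k)$ in $L^p$. Up to this error, $E_u\int w(z)\phi(X_{u+\ell z})dz$ equals
\[
J:=\int w(z)\,(G_{\sigma^2z^{2H}}\phi)\big(X_u+\ell q(z)\big)\,dz,
\]
where $\sigma^2=c_H\eps^2\ell^{2H}$ and $q(z)=b(X_u)z+\eps\ell^{H-1}\beta(z)$. As $k^{1-\gamma}t_k$ is bounded below by a power of $\eps$, Lemma \ref{avg}(b) reduces the proof to showing that $\|J\|_p$ is smaller than every power of $\eps$.

If $k>1/\tau$, then $\sigma^2k^2=c_HK^{2H}$, and so $|J|\lesssim\exp(-cK^{2H})$.

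If $k\le1/\tau$, then $\ell=K/k\ge K\tau$ and $\eps\ell^{H-1}\le K^{H-1}$. Fix $m\in\mathbb N$. W.o.p.\ we have $q'\ge\frac12\inf b$ on $[1,2]$, and $q',\dots,q^{(m+1)}$ are bounded there by a constant. Put $\Psi_{j,n}(z,y)=\partial_z^nG_{\sigma^2z^{2H}}\phi_j(y)$. The $L^1$ norms of the $z$--derivatives of the Gaussian kernel do not depend on $\sigma$, so $|\Psi_{j,n}|\lesssim k^{-j}$ for $z\in[1,2]$. Evaluate these functions at $(z,X_u+\ell q(z))$. For smooth $a$ supported in $(1,2)$, integration by parts gives
\[
\int a\,\Psi_{j,n}\,dz=-\frac1\ell\int\Big\{\Big(\frac a{q'}\Big)'\Psi_{j+1,n}+\frac a{q'}\Psi_{j+1,n+1}\Big\}dz .
\]
After $m$ such steps, $|J|\lesssim(k\ell)^{-m}=K^{-m}$ w.o.p. Since $|J|\le1$ and $m$ is arbitrary, the claim follows.
\end{proof}

The Littlewood--Paley decomposition of $b$ expresses $\Delta_h$ as a sum over $k\in\D$ of blocks of frequency $k$, with coefficients $O(a_k)$, where
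\[
a_k:=k^{-\gamma}\min\{1,k|h|\}.
\]
The same holds for $\Delta_h-\Delta_{h'}$ with $h-h'$ in place of $h$. By Lemmas \ref{avg}(a) and \ref{block}(a), every block satisfies $\big\|\|\phi(X)\|_H\big\|_p\lesssim k^\alpha$. Since $0<\gamma-\alpha<1$, summation and Burkholder's inequality give $\|\V(h)-\V(h')\|_p\lesssim\eps^{-2}|h-h'|^{\gamma-\alpha}$. By Kolmogorov's theorem $\V$ has a continuous version, and there is $M_0$ such that
\begin{equation}\label{cont}
\sup_{|h-h'|\le\eps^{M_0}}|\V(h)-\V(h')|\le\eps\qquad\text{w.o.p.}
\end{equation}
We shall also use $\nu:=\gamma-1+\frac1{2H}>0$ and
\begin{equation}\label{ids}
\begin{gathered}
F(h):=|h|^\gamma(|h|/\eps)^{\frac1{2H}-1}=\eps\,(|h|\eps^{-\kappa_2})^\nu,\\
\tau^{\gamma-1/2-H}=\eps^{1-\kappa_3},\qquad\tau^{2\gamma-1}=\eps^{1-\kappa_4}.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{LR}, the Kullback--Leibler divergence between $P^\eps_{\theta_0}$ and $P^\eps_{\theta_0+h}$ is $E\|\Delta_h(X)\|_H^2/(2\eps^2)$. By Pinsker's inequality it suffices to show that $\big\|\|\Delta_h(X)\|_H\big\|_2=o(\eps)$ uniformly in $|h|\le\eps^{\kappa+\eta}$. The second assertion then follows by the usual two--point argument.

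If $H>\frac12$, Lemma \ref{block}(a) bounds this quantity by a multiple of
\[
\sum_{k\in\D}a_k\big(k^{H-1/2}+(\eps k)^\alpha\big)\lesssim|h|^{1/\kappa_1}\log(2/|h|)+F(h).
\]
This is $o(\eps)$ because $\kappa=\max\{\kappa_1,\kappa_2\}$.

Let $H<\frac12$. The frequencies $k>\eps^{-2/\gamma}$ contribute $O(\eps^2)$ in the supremum norm, and there are $O(\log(1/\eps))$ others. By Lemma \ref{block}(b),
\begin{equation}\label{sum}
\|\Delta_h(X)\|_H\prec\eps^2+\sup_{k\ge1}a_k\big(t_k^{1/2-H}+k^{1-\gamma}t_k\big).
\end{equation}
If $\gamma\ge\frac12$, the inequality $t_k\le1/k$ bounds the supremum by $|h|^{1/\kappa_1}+|h|$, which suffices.

If $\gamma<\frac12$, then $|h|\le\tau$. The function $k\mapsto a_kt_k^{1/2-H}$ is a multiple of a power of $k$ on each of the intervals $[1,1/\tau]$, $[1/\tau,1/|h|]$ and $[1/|h|,\infty)$. It increases on the first and decreases on the last, so its maximum is at $1/\tau$ or at $1/|h|$. Also $a_k\le|h|k^{1-\gamma}$. Thus, for all $|h|\le\tau$,
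\begin{align}
a_kt_k^{1/2-H}&\le|h|\eps^{1-\kappa_3}+F(h),\label{fluct}\\
a_kk^{1-\gamma}t_k&\le|h|\eps^{1-\kappa_4}\min\{(k\tau)^{1-2\gamma},(k\tau)^{2-2\gamma-1/H}\}.\label{mean}
\end{align}
The two exponents in the minimum have opposite signs, so it is at most one. Hence the right side of \eqref{sum} is $O(\eps^{1+c})$ for some $c>0$.
\end{proof}

From now on $b$ is the drift \eqref{W}. We need lower bounds for $\|\Delta_h(X)\|_H$. The first one yields the exponents $\kappa_1$ and $\kappa_2$, and its proof fixes $A_0$.

\begin{lemm}\label{sweep}
Let $\eta,M>0$. Uniformly in $\eps^M\le|h|\le1$, w.o.p.
\[
\|\Delta_h(X)\|_H\ge\eps^\eta|h|^\gamma t_{1/|h|}^{1/2-H}=\eps^\eta\begin{cases}|h|^{1/\kappa_1}&\text{if }|h|\ge\tau,\\ F(h)&\text{if }|h|\le\tau.\end{cases}
\]
\end{lemm}
\begin{proof}
Since $\min\{1,k|y|\}\le(k|y|)^{\gamma/2}$, we have
\begin{equation}\label{mod}
|\Delta_h(v+y)-\Delta_h(v)|\lesssim\sum_{k\in\D}a_k\min\{1,k|y|\}\lesssim|hy|^{\gamma/2}.
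\end{equation}
We bound the oscillation from below by the classical Fourier argument for Weierstrass' function (see \cite{Joh}). Take a Schwartz function $\chi$ with $\hat\chi$ supported in $(\frac12,2)$ and $\hat\chi(1)=1$, and take $k\in\D$ with $1\le k|h|<2$. For every $v$,
\[
\Big|\int\big(\Delta_h(v+y/k)-\Delta_h(v)\big)\chi(y)dy\Big|=k^{-\gamma}|\sin(kh/2)|\gtrsim|h|^\gamma .
\]
By \eqref{mod}, the region $|y|>C_0/2$ contributes at most half of this if $C_0=C_0(\gamma)$ is large. Hence the oscillation of $\Delta_h$ on every interval of length $C_0|h|$ is $\gtrsim|h|^\gamma$. We choose $A_0$ so that $\inf b\ge\max\{1,2C_0/T\}$.

Put $t_*=t_{1/|h|}$, $K=\eps^{-\eta/3}$, $L=\min\{Kt_*,T\}$ and $\ell=t_*/K$. Consider $n=\lfloor T/L\rfloor$ consecutive windows of length $L$ in $[0,T]$. We claim that w.o.p.\ the range of $X$ on every window has length at least $C_0|h|$. As $n$ is polynomially bounded, it is enough to treat one window.
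\begin{itemize}
\item If $L=T$, use $X_T-X_0\ge2C_0-\eps|B_T|$.
\item If $L<T$ and $|h|\ge\tau$, then $L=K|h|$. The drift contributes at least $L$ to the increment of $X$, and the noise has standard deviation $\eps L^H\le K^{H-1}L$.
\item If $L<T$ and $|h|<\tau$, then $\eps t_*^H=|h|\ge t_*$. A range shorter than $C_0|h|$ forces $\lfloor K\rfloor$ consecutive increments of $t_*^{-H}B$, over steps $t_*$, to be bounded by $C_0+\|b\|_\infty$. By \eqref{MvN} each increment is, given the past, Gaussian with variance $c_H$. So this has probability $O(e^{-cK})$.
\end{itemize}

Next, $\ell\le|h|/K$ and $\eps\ell^H\le K^{-H}|h|$. By the Gaussian tail of $\sup_{[0,1]}|B|$ and a union bound, w.o.p.\ $|X_s-X_{s'}|\le K^{-H/2}|h|$ for all $s,s'\in[0,T]$ with $|s-s'|\le\ell$. By \eqref{mod}, $\Delta_h(X)$ then varies by $o(|h|^\gamma)$ on every time interval of length $\ell$.

Fix a path with both properties. The $j$th window contains intervals $I_j^\pm$ of length $\ell$ such that $\psi_j=1_{I_j^+}-1_{I_j^-}$ satisfies $\int\Delta_h(X)\psi_j\,dt\gtrsim\ell|h|^\gamma$. We use $\psi=\sum_j\psi_j$ as a deterministic test function in \eqref{dual}. Each $\int\psi_jdB$ has variance at most $4\ell^{2H}$. Each $\psi_j$ has integral zero, so for $d=|i-j|\ge2$ the covariance of the $i$th and $j$th terms is
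\[
H(2H-1)\iint\psi_i(s)\psi_j(s')|s-s'|^{2H-2}ds\,ds'=O\big(\ell^2L^2(dL)^{2H-4}\big)=O(\ell^{2H}d^{2H-4}).
\]
Thus $\int\psi dB$ has variance $\lesssim n\ell^{2H}$, and
\[
\|\Delta_h(X)\|_H\gtrsim|h|^\gamma n^{1/2}\ell^{1-H}\gtrsim K^{-2}|h|^\gamma t_*^{1/2-H}.\qedhere
\]
\end{proof}

The exponents $\kappa_3$ and $\kappa_4$ come from frequencies near $1/\tau$. The next lemma computes averages at that scale. Put
\[
m_\xi(v,y):=\exp\big(i\xi vy-\tfrac12\xi^2\eps^2|y|^{2H}\big).
\]

\begin{lemm}\label{two}
Let $H,\gamma<\frac12$. There is $c_0>0$ such that the following holds uniformly in $1\le N\le\tau^{-c_0}$, $|\xi_1|,|\xi_2|\le N/\tau$ and $y_1,y_2\in[0,N\tau]$. Let $g_t=\exp(i\xi_1X_{t+y_1}+i\xi_2X_{t+y_2})$.

(a) If $|\xi_1+\xi_2|\ge1/(N\tau)$, then $\|g\|_H\prec\tau^{c_0}$.

(b) If $\xi_1=-\xi_2=\xi$, then $\|g-m_\xi(b(X),y_1-y_2)\|_H\prec\tau^{c_0}$.
\end{lemm}
\begin{proof}
Put $\delta_0=\gamma/4$, $\ell=\tau^{1-\delta_0}$ and $c_0=\min\{H\delta_0/4,(1-2H)/4\}$. Then $N\tau\le\ell$, $\eps\ell^H\le\ell$ and $\ell^{1/2-H}\le\tau^{c_0}$. By Lemma \ref{avg}, it suffices to show that, at each time $t=u+\ell z$ with $z\in[1,2]$, the conditional expectation given $\mathcal F_u$ of the process in question is $O(\tau^{c_0})$ in $L^p$. We freeze the drift at time $u$. By \eqref{freeze}, this changes $g_t$ by $O(N\tau^{-1}\ell^{1+\gamma})=O(N\tau^{\gamma/2})=O(\tau^{c_0})$ in $L^p$. Let $z_j=z+y_j/\ell\in[1,3]$.

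(a) The part of the frozen phase that is independent of $\mathcal F_u$ is the Gaussian variable $\eps\ell^H(\xi_1\zeta(z_1)+\xi_2\zeta(z_2))$. Its standard deviation is at least
\[
\sqrt{c_H}\,|\xi_1+\xi_2|\eps\ell^H-|\xi_2|\eps|y_1-y_2|^H\ge\sqrt{c_H}\,N^{-1}\tau^{-H\delta_0}-N^{1+H}\gtrsim\tau^{-3c_0}.
\]
So the conditional expectation of the frozen exponential is smaller than every power of $\tau$.

(b) The frozen phase is $\xi b(X_u)(y_1-y_2)+U+U'$, where $U=\xi\eps\ell^H(\beta(z_1)-\beta(z_2))$. The variable $U'$ is centered Gaussian and independent of $\mathcal F_u$, with variance $\xi^2\eps^2|y_1-y_2|^{2H}-EU^2$. Since $\beta$ is smooth,
\[
\|U\|_p\lesssim N^2\eps\ell^{H-1}=N^2\tau^{\delta_0(1-H)}\le\tau^{c_0}.
\]
The conditional expectation is therefore $m_\xi(b(X_u),y_1-y_2)+O(|U|+EU^2)$. Finally, replacing $b(X_u)$ by $b(X_t)$ in $m_\xi$ costs $O(N^2\ell^\gamma)=O(\tau^{c_0})$ in $L^p$.
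\end{proof}

\begin{lemm}\label{mid}
Let $H,\gamma<\frac12$ and $M>0$. Uniformly in $\eps^M\le|h|\le\tau$, w.o.p.\ $\|\Delta_h(X)\|_H\gtrsim|h|\eps^{1-\kappa_3}$.
\end{lemm}
\begin{proof}
Write $\Delta_h(y)=\sum_{\xi\in\pm\D}c_\xi e^{i\xi y}$, where $c_\xi=\frac12|\xi|^{-\gamma}(e^{-i\xi h}-1)$. Take $k\in\D$ with $1\le k\tau<2$. Then $|c_k|\gtrsim|h|\tau^{\gamma-1}$, while $|c_\xi|\le|h||\xi|^{1-\gamma}$ for all $\xi$. Choose a constant $\lambda\in(0,1)$ such that $\operatorname{Re}m_k(v,y)\ge\frac12$ whenever $0\le y\le\lambda\tau$ and $|v|\le\|b\|_\infty$. Put $N=\tau^{-c_0/2}$ and
\[
S_\xi=\frac1{\lambda\tau}\int_0^{T/2}e^{-ikX_t}\int_0^{\lambda\tau}e^{i\xi X_{t+y}}\,dy\,dt .
\]
By \eqref{dual}, $|\int_0^{T/2}g\,dt|\lesssim\|g\|_H$. Hence Lemma \ref{two}(b) gives $\operatorname{Re}S_k\ge T/8$ w.o.p.

If $\xi\ne k$, then $|\xi-k|\ge k/2$. By Lemma \ref{two}(a), the terms $c_\xi S_\xi$ with $\xi\neq k$ and $|\xi|\le N/\tau$ have sum $\prec|h|\tau^{\gamma-1}N\tau^{c_0}$. If $N/\tau<|\xi|\le\eps^{-M'}$, we apply Lemma \ref{block}(b) to the inner integral. With $s=|\xi|\tau$ it gives
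\[
c_\xi S_\xi\prec|h|\tau^{\gamma-1}\big(s^{1-\gamma-1/(2H)}+\tau^\gamma s^{2-2\gamma-1/H}\big)\lesssim|h|\tau^{\gamma-1}N^{-\gamma}.
\]
The remaining frequencies contribute $O(\eps^{M'\gamma})$, which is negligible for large $M'$. Therefore, w.o.p.,
\[
|h|\tau^{\gamma-1}\lesssim\Big|\sum_\xi c_\xi S_\xi\Big|\le\frac1{\lambda\tau}\int_0^{T/2}\Big|\int_t^{t+\lambda\tau}\Delta_h(X_s)ds\Big|dt .
\]
Average over $t$ modulo $\lambda\tau$. The right side is then at most $\sum_j|\int_{I_j}\Delta_h(X)dt|$ for some family of adjacent intervals $I_j\subset[0,T]$ of length $\lambda\tau$. This sum equals $\int\Delta_h(X)\psi\,dt$ for a function $\psi=\sum_j\pm1_{I_j}$. For $H<\frac12$ the covariances of fractional Gaussian noise are absolutely summable, so every deterministic function of this form satisfies $E|\int\psi dB|^2\lesssim\tau^{2H-1}$. We conclude by \eqref{dual} and \eqref{ids}.
\end{proof}

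For the last regime we need some properties of $\Lambda_\eps$. Let $H,\gamma<\frac12$, $s>0$ and $v\in[\inf b,\sup b]$. The integral $\int_0^\infty\cos(svy)e^{-s^2y^{2H}/2}dy$ is continuous in $(s,v)$. It is strictly positive, being $\pi$ times a value of a symmetric $2H$--stable density. It is $O(s^{-1/H})$ trivially and $O(s^{-1})$ by integration by parts. So the term of $\Lambda_\eps(v)$ with $k\tau=s$ is
\begin{equation}\label{terms}
O\big(\min\{s^{1-2\gamma},s^{2-2\gamma-1/H}\}\big).
\end{equation}
One of the numbers $k\tau$ lies in $[1,2)$. It follows that the functions $\Lambda_\eps$ are equicontinuous on $[\inf b,\sup b]$ and lie between two positive constants. By \eqref{small}, and \eqref{dual} with a constant $\psi$, there are constants $c,C>0$ such that
\begin{equation}\label{info}
c\le\|\Lambda_\eps(b(Y))\|_H\le C\qquad\text{for every continuous path }Y.
\end{equation}
When $\gamma<\frac12$ we fix $\delta>0$ with $(1+\delta)/(1-H)<\kappa_2$, which is possible by Remark \ref{phases}.

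\begin{lemm}\label{sync}
Suppose that $\gamma<\frac12-H$ and $\kappa_4>\kappa_2$. There is $c>0$ such that, uniformly in $h=\eps^{\kappa_4}u$ with $|h|\le\tau^{1+\delta}$,
\[
\big\|\eps^{-1}\Delta_h(X)-u\,\Lambda_\eps(b(X))\big\|_H\prec\eps^c(1+|u|).
\]
\end{lemm}
\begin{proof}
Let $N=\tau^{-c_1}$ and $\mathcal B=\{k\in\D:1/N\le k\tau\le N\}$. The exponents $C$ and $C_1$ below depend only on $H$ and $\gamma$. The number $c_1>0$ is chosen last, and small.

\emph{Step 1: one frequency in $\mathcal B$.} We show that, uniformly in $k\in\mathcal B$,
\begin{equation}\label{resp}
\Big\|e^{ikX}-\frac i2k^{1-\gamma}\int_0^\infty m_k(b(X),y)\,dy\Big\|_H\prec N^{-2}\tau^\gamma .
\end{equation}
Put $z=N^{2/H}\tau$, so that $k\eps z^H\ge N$. With $g_t=\exp(ik(X_{t+z}-R_{t,z}))$, Taylor's formula gives
\[
e^{ikX_{t+z}}=g_t+ikR_{t,z}e^{ikX_{t+z}}+O(k^2R_{t,z}^2).
\]
By \eqref{freeze}, the last term is $\prec N^C\tau^{2\gamma}$. By \eqref{MvN}, $|E_tg_t|\le e^{-c_HN^2/2}$, so Lemma \ref{avg} with $\ell=z$ gives $\|g\|_H\prec z^{1/2-H}$. The integral of $e^{ikX_{t+z}}-e^{ikX_t}$ over an interval $I$ is at most $2\min\{|I|,z\}$ in modulus, so the $H$--norm of this difference is also $\prec z^{1/2-H}$. Since $\frac12-H>\gamma$, all three errors are $\prec N^{-2}\tau^\gamma$ for small $c_1$. We are left with
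\[
ikR_{t,z}e^{ikX_{t+z}}=\frac{ik}2\sum_{\xi\in\pm\D}|\xi|^{-\gamma}\int_0^z\big(e^{i\xi X_{t+y}}-e^{i\xi X_t}\big)e^{ikX_{t+z}}\,dy .
\]
Let $N_1=N^{C_1}$. As $\|X_{t+y}-X_t\|_p\lesssim z$ for $y\le z$, the terms with $|\xi|\tau\notin[1/N_1,N_1]$ have total $L^p$ norm
\[
\lesssim kz\big(z(N_1\tau)^{\gamma-1}+(\tau/N_1)^\gamma\big)\lesssim N^{1+4/H}N_1^{-\gamma}\tau^\gamma .
\]
We take $C_1=(3+4/H)/\gamma$, which makes the right side equal to $N^{-2}\tau^\gamma$. To the other terms we apply Lemma \ref{two} with $N_1$ in place of $N$. Part (a) applies if $\xi\neq-k$, because then $|\xi+k|\ge k/2\ge1/(N_1\tau)$. Part (b) applies if $\xi=-k$. Up to an error whose $H$--norm is $\prec N^C\tau^{\gamma+c_0}$, we obtain
\[
\frac i2k^{1-\gamma}\int_0^z\big(m_k(b(X_t),z-y)-m_k(b(X_t),z)\big)dy .
\]
For $y\ge z$ we have $|m_k(v,y)|\le\exp(-\frac12N^2(y/z)^{2H})$. So this expression differs from the second term in \eqref{resp} by less than every power of $\eps$, and \eqref{resp} follows.

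\emph{Step 2: summation over $\mathcal B$.} The part of $\Delta_h(y)$ of frequency $k$ is $hk^{1-\gamma}\sin ky$ plus a block of frequency $k$ with coefficient $O(h^2k^{2-\gamma})$. For $k\in\mathcal B$ we have $k|h|\le N\tau^\delta$ and, since $\frac12-H>\gamma$,
\[
k^{1-\gamma}\big(t_k^{1/2-H}+k^{1-\gamma}t_k\big)\lesssim N\tau^{2\gamma-1}.
\]
By Lemma \ref{block}(b), these blocks contribute $\prec N^2\tau^\delta|h|\tau^{2\gamma-1}$. By the imaginary part of \eqref{resp}, the sum $\sum_{k\in\mathcal B}hk^{1-\gamma}\sin kX$ equals
\[
\frac h2\sum_{k\in\mathcal B}k^{2-2\gamma}\int_0^\infty\cos\big(kb(X)y\big)\,e^{-k^2\eps^2y^{2H}/2}\,dy
\]
up to an error whose $H$--norm is $\prec N^{-1}|h|\tau^{2\gamma-1}$. Substitute $\tau y$ for $y$ and use \eqref{terms} to restore the frequencies outside $\mathcal B$. The last display becomes $h\tau^{2\gamma-1}\{\Lambda_\eps(b(X))+O(N^{-c'})\}$ for some $c'>0$. By \eqref{ids}, $h\tau^{2\gamma-1}=\eps u$.

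\emph{Step 3: frequencies outside $\mathcal B$.} Arguing as for \eqref{sum}, and using \eqref{fluct} and \eqref{mean}, we find that these frequencies contribute to $\eps^{-1}\Delta_h(X)$ a term whose $H$--norm is
\[
\prec\eps+|u|\eps^{\kappa_4-\kappa_3}+\eps^{-1}F(h)+|u|N^{-c'} .
\]
If $\nu\le1$, then $\eps^{-1}F(h)\le\eps^{\nu(\kappa_4-\kappa_2)}(1+|u|)$. If $\nu>1$, then $\eps^{-1}F(h)\le\eps^{-1}|h|F(\tau)/\tau=|u|\eps^{\kappa_4-\kappa_3}$. Since $\kappa_4>\max\{\kappa_2,\kappa_3\}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The series \eqref{W} belongs to $\mathcal C^\gamma$, and $\inf b\ge1$. Fix $\eta\in(0,1)$. We claim that there is $c>0$ such that, uniformly in $\eps^{\kappa-\eta}\le|h|\le1$,
\begin{equation}\label{sep}
\|\Delta_h(X)\|_H\ge\eps^{1-c}\qquad\text{w.o.p.}
\end{equation}
The function $|h|^\gamma t_{1/|h|}^{1/2-H}$ in Lemma \ref{sweep} is continuous and is piecewise a multiple of a positive power of $|h|$. It equals $\eps$ at $|h|=\eps^{\kappa_1}$ if $\gamma\ge\frac12$, and at $|h|=\eps^{\kappa_2}$ if $\gamma<\frac12$. So Lemma \ref{sweep} proves \eqref{sep} when $\gamma\ge\frac12$ or $\kappa=\kappa_2$. In the remaining cases $H,\gamma<\frac12$, and Lemma \ref{sweep} still covers $|h|\ge\tau^{1+\delta}$ by the choice of $\delta$. Smaller $h$ are covered by Lemma \ref{mid} if $\kappa=\kappa_3$, and by Lemma \ref{sync} and \eqref{info} otherwise.

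By \eqref{LR}, $\exp\{\frac12\V(h)+\frac18\eps^{-2}\|\Delta_h(X)\|_H^2\}$ is a stochastic exponential, so its mean is at most one. With \eqref{sep} and Markov's inequality, this shows that $\V(h)\le-1$ w.o.p. A union bound over a grid of mesh $\eps^{M_0}$, together with \eqref{cont}, yields
\[
\sup_{\eps^{\kappa-\eta}\le|h|\le1}\V(h)<0=\V(0)\qquad\text{w.o.p.}
\]
Hence
\begin{equation}\label{loc}
|\hat\theta_\eps-\theta_0|\le\eps^{\kappa-\eta}\qquad\text{w.o.p.}
\end{equation}
Since $|\hat\theta_\eps-\theta_0|\le1$ always, the moment bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
Here $\kappa=\kappa_4$. The bounds on $\Gamma_\eps:=\Gamma_\eps(\theta_0)$ are contained in \eqref{info}. Put
\[
S_\eps=\int_0^TQ[\Lambda_\eps(b(X))]\,dW,\qquad I_\eps=\|\Lambda_\eps(b(X))\|_H^2 .
\]
By \eqref{info}, $I_\eps$ lies between two positive constants and $S_\eps$ is bounded in every $L^p$. By \eqref{LR}, Lemma \ref{sync} and Burkholder's inequality,
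\[
r_\eps(u):=\V(\eps^\kappa u)-uS_\eps+\tfrac12u^2I_\eps\prec\eps^c(1+u^2)\qquad\text{for }\eps^\kappa|u|\le\tau^{1+\delta}.
\]
Take $\eta>0$ small. A union bound over a fine grid, together with \eqref{cont}, gives $c'>0$ such that $\sup_{|u|\le\eps^{-\eta}}|r_\eps(u)|\le\eps^{c'}$ w.o.p.

Let $\hat u=\eps^{-\kappa}(\hat\theta_\eps-\theta_0)$ and $u^*=S_\eps/I_\eps$. By \eqref{loc} and the moment bounds on $S_\eps$, w.o.p.\ both lie in $[-\eps^{-\eta},\eps^{-\eta}]$, and then $\theta_0+\eps^\kappa u^*\in\Theta$. The inequality $\V(\eps^\kappa\hat u)\ge\V(\eps^\kappa u^*)$ gives $I_\eps(\hat u-u^*)^2\le4\eps^{c'}$ w.o.p. Since $|\hat u|\le\eps^{-\kappa}$ always, $\hat u-u^*\to0$ in every $L^p$.

By the Arzel\`a--Ascoli theorem and the uniqueness of $x_\cdot$, we have $\sup_{t\le T}|X^\eps_t-x_t|\to0$ in probability. The functions $\Lambda_\eps$ are bounded and equicontinuous, so by Lemma \ref{avg}(a),
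\[
\big\|\Lambda_\eps(b(X))-\Lambda_\eps(b(x_\cdot-\theta_0))\big\|_H\to0\qquad\text{in every }L^p .
\]
The variable $Z_\eps:=\Gamma_\eps^{-1/2}\int_0^TQ[\Lambda_\eps(b(x_\cdot-\theta_0))]\,dW$ is exactly standard normal. By the last display, $S_\eps-\Gamma_\eps^{1/2}Z_\eps\to0$ and $I_\eps-\Gamma_\eps\to0$ in every $L^p$. Therefore
\[
\varphi_\eps^{-1}(\hat\theta_\eps-\theta_0)-Z_\eps\to0\qquad\text{in every }L^p,
\]
which gives both the convergence in law and the convergence of moments. The same expansion shows that $\V(\varphi_\eps u)=uZ_\eps-\frac12u^2+o_P(1)$ for each $u$, which is local asymptotic normality.
\end{proof}

\end{document}
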